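# MEMORY AND COMPUTATION THRESHOLDS FOR MINIMUM DELAY ROUTING IN DIRECTED MARKOVIAN NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A message travels through a directed network and sees only the state of the node it occupies. Link delays are positive integers governed by independent, stationary, ergodic Markov chains, one per node. We ask how much history the message must carry, and how much computation is needed, in order to approach the least expected delay. For worst-case networks whose size and delays are polynomial in the mixing time τ, both requirements have a threshold.

For fixed ε, a header of $O(\tau\log^2\tau)$ bits suffices to come within a factor $1+\varepsilon$ of the optimum. Yet there are networks of two-state chains in which, if the nodes keep no record of the message, every policy with a header of at most $c\tau/\log\tau$ bits loses a factor of at least $c\tau$, where $c>0$ is a constant. Similarly, the factor $1+\varepsilon$ can be attained in time $2^{O(\tau\log^2\tau)}$, whereas attaining even the factor $c\tau$ is NP-Hard and, under the Exponential Time Hypothesis, requires time $2^{\tau/\mathrm{polylog}\,\tau}$.

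## I. INTRODUCTION

When link delays are fixed, a message need only follow a shortest path. When they fluctuate and can be measured only locally, the message learns about the network as it travels, and what it learns may be worth carrying along. Header space is scarce, and so is the time available for computing routing tables. This paper asks how much of each is needed.

Orda, Rom and Sidi [1] formulated the problem for networks with an independent Markov chain at each node. They showed by example that a recorded history can reduce the expected delay. They proved the finite-horizon versions NP-Hard, using chains that never change state, and solved the case in which all links leaving a node share the same random delay. For general networks they proposed to *truncate* the history to its most recent part. On a finite horizon this gives a polynomial ε-optimal algorithm when, among other conditions, the non-dominant eigenvalues of the chains are polynomially small in the size of the network. Acyclic networks, in which past measurements are of no use, were treated in [2,3]. When states never change one obtains variants of the Canadian Traveler Problem, whose exact solution is intractable [4,5].

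Truncation is also a standard device in partially observed control [6,7]. Golowich, Moitra and Rohatgi [8] showed, under the Exponential Time Hypothesis (ETH), that its running time is essentially optimal for a class of general partially observed decision processes. Lower bounds on controller memory for general processes appear in [9]. The routing model is far more restricted than these, since its chains are independent, are unaffected by the decisions, and are measured exactly.

Truncation is expensive. The record must span the mixing time τ of the chains, and the routing table is exponential in the length of the record. One would therefore hope that a short, well-chosen summary of the history, or a much faster algorithm, could come within a moderate factor of the optimum.

We show that in the worst case this hope fails. A header shorter than τ by a logarithmic factor may lose a factor of order τ. This holds unconditionally, for any encoding of the header, provided that the nodes store nothing about the message. Under ETH, the same loss is suffered by any algorithm whose running time has an exponent smaller than τ by a suitable polylogarithmic factor. Thus, for networks of size and delays polynomial in τ, the factors $c\tau$ and $1+\varepsilon$ require the same header length and the same exponent in the running time, up to polylogarithmic factors.

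The upper bound is an adaptation of the truncation idea of [1] to the infinite horizon. Our contribution is the two lower bounds, which share one mechanism. Information about the network decays, so a traveler who is slowed down a little loses what he knows before he can use it. We construct a network that turns a logarithmic slowdown into a slowdown of order τ.

Section II presents the model and Section III states the results. Section IV describes the amplifying network, which is applied to short headers in Section V and to computation in Section VI. The longer proofs are deferred to the Appendix.

## II. THE MODEL

We use the model of [1]. The network is a directed graph with $n$ nodes, a source $v_s$, and a destination $v_d$ that is reachable from every node. Time is slotted. Every node has a self-loop of delay 1, which represents waiting, and $\Delta$ denotes the largest out-degree.

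Node $v$ has an irreducible, aperiodic Markov chain with at most $m$ states, rational transition matrix $P_v$, and steady-state distribution $\pi_v$. The chains are independent and start in steady state. When $v$ is in state $j$, link $(v,u)$ has delay $d_{vu}(j)\in\{1,\dots,d\}$. A traveler who is at $v$ at time $t$ measures its state $j$, chooses a link $(v,u)$, and is at $u$ at time $t+d_{vu}(j)$. He knows the description of the network but measures no other node.

The *mixing time* τ is the least $t\ge1$ such that $\|P_v^t(j,\cdot)-\pi_v\|\le 1/4$ for all $v$ and $j$, where $\|\cdot\|$ is total variation distance. It is standard [10, Section 4.5] that

$$\|P_v^t(j,\cdot)-\pi_v\|\le 2^{-\lfloor t/\tau\rfloor}. \tag{1}$$

## III. PROBLEM FORMULATION AND MAIN RESULTS

A *traveling policy* $tp$ chooses the next link, possibly at random, from the entire history. Its delay $D(tp)$ is the expected time of arrival at $v_d$. Let $D^*$ be the infimum of $D(tp)$ over all policies. This is the value of Problem *DM* of [1]. An algorithm *approximates $D^*$ within* $\rho$ if it outputs a number between $D^*$ and $\rho D^*$.

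In a *$b$-bit policy* the traveler carries a rewritable header of $b$ bits. The next link and the next header are arbitrary functions of:

- the current node, its measured state, and the header;
- the current time;
- an unlimited random string, drawn in advance independently of the chains.

No limit is placed on the routing tables or on computation. The only restriction is that past measurements can influence a decision solely through the header, the position and the time.

We first record what truncation achieves.

**Theorem 1:** Let $0<\varepsilon\le1$ and $l=\tau\lceil\log_2(3nd/\varepsilon)\rceil$. Every network has a policy of delay at most $(1+\varepsilon)D^*$ that remembers only its last $l$ measurements, and hence uses $O(\log n+l\log(m\Delta))$ header bits. This policy, and an approximation of $D^*$ within $1+\varepsilon$, can be computed in time $(m\Delta)^{O(l)}$ times a polynomial in the input size.

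*Proof:* See the Appendix. □

If ε is fixed and the input size and $d$ are polynomial in τ, the header has $O(\tau\log^2\tau)$ bits and the time is $2^{O(\tau\log^2\tau)}$. The next two theorems are our main results.

**Theorem 2:** There is a constant $c>0$ with the following property. For every sufficiently large τ there is a network with mixing time at most τ, $n\le\tau^3$ and $d\le\tau^4$, in which every $b$-bit policy with $b\le c\tau/\log\tau$ satisfies

$$D(tp)\ge c\,\tau\,D^*.$$

Every node of this network has at most two states and at most one link whose delay depends on the state.

**Theorem 3:** There are constants $c,C>0$ such that approximating $D^*$ within $c\tau$ is NP-Hard. Under ETH, it cannot be done in time $2^{\tau/(\log\tau)^C}$ times a polynomial in the input size. Both statements hold even when the chains are reversible and the input size and $d$ are polynomial in τ.

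## IV. AMPLIFYING A SMALL LOSS

From here on, θ is a sufficiently large integer and our networks have $\theta^{O(1)}$ nodes. All chains are of one simple type: at each slot boundary, with probability $1/\theta$, the state is *redrawn* from $\pi_v$, and otherwise it is unchanged. Such chains are reversible.

A *junction* is a node with one state. A *bank* is a set of $\theta^2$ nodes with identical links and identical, independent chains. One state of these chains is called *good*. A bank is *fair* if its nodes have two equally likely states, good and bad. Each of our networks contains a fair bank, and therefore $\theta/2\le\tau\le2\theta$.

Links have delay 1 unless stated otherwise. A link is *closed* when its delay is $\theta^4$. Every node other than $v_d$ for which we specify no link to $v_s$ receives a *restart link* to $v_s$, of delay $\theta^2$.

A measurement of a bank node is *fresh* if it is the first one, or if the node has been redrawn since the previous one. Any other measurement repeats the previous result. A node is *live* if its last measurement was good and it has not been redrawn since. In the analysis, *the past* comprises the traveler's random choices, his earlier measurements, and all redraw times so far. Given the past, a fresh measurement of $v$ has distribution $\pi_v$, and future redraws are independent of it.

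We use the following Chernoff bounds [11] for a binomial variable $X$ with mean $\mu$:

$$\Pr\{X\le\mu/2\}\le e^{-\mu/8},\qquad \Pr\{X\ge2\mu\}\le e^{-\mu/3},\qquad \Pr\{X\ge x\}\le2^{-x}\ \text{ for } x\ge6\mu. \tag{2}$$

The first lemma limits the rate at which a traveler can learn.

**Lemma 1:** Let $t_1<t_2<\cdots$ be the times of a class of fresh measurements, where membership in the class is determined by the past. Suppose that, given the past at $t_i$, we have $t_{i+1}>t_i+w$ with probability at least $\rho$. Let $X$ count the $t_i$ in a fixed interval of at most $Jw$ slots, with $J$ a positive integer. Then $EX\le J/\rho$ and $\Pr\{X>\lceil2J/\rho\rceil\}\le e^{-J/4}$.

*Proof:* Call $t_i$ a success if $t_{i+1}>t_i+w$, where a nonexistent $t_{i+1}$ is infinite. The outcome is part of the past at $t_{i+1}$, so the successes dominate independent trials of probability $\rho$. After the $J$-th success in the interval, no further $t_i$ lies in it. Hence $X$ is dominated by the number of trials needed for $J$ successes. Its mean is $J/\rho$, and the tail bound follows from (2). □

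The second lemma shows that a traveler with memory can keep track of a good node cheaply. Under the *pointer rule* he keeps a pointer to one node of a bank, and always enters the bank at that node. If it is not good, an event called a *miss*, he advances the pointer to a node that he has not yet visited.

**Lemma 2:** Suppose that a bank whose nodes are good with probability $p$ is used only through the pointer rule. Then the expected number of misses in the first $\theta^2$ slots is at most $2\theta/p$.

*Proof:* Let $X$ nodes be visited, of which $X'$ are good at the first visit. Then $EX'=p\,EX$. Each of these $X'$ nodes, except possibly the last, is later missed, and so is redrawn while the pointer is on it. The expected number of such redraws is at most $\theta^2/\theta$. Thus $EX\le(\theta+1)/p$, and there are at most $X$ misses. □

We now describe the amplifying network. It consists of a *barrier* and a *ring*. The barrier is any subnetwork that contains two junctions, $v_s$ and ω, such that all links into it end at $v_s$ and the only link out of it starts at ω. Put

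$$K=\lceil10^5\ln\theta\rceil,\qquad w_0=\lfloor\theta/400\rfloor .$$

The ring has $K$ stages, numbered cyclically. Stage $i$ has junctions $a_i$ and $a_i'$, a fair bank of *gates*, and a bank of two-state *exits*, each good with probability $\theta^{-2}$. The links are as follows.

1. Junction ω has a link to $a_1$, and $a_i$ has links to all gates of stage $i$.
2. A gate has a link to $v_s$. It also has a link to $a_i'$, which is closed unless the gate is good.
3. Junction $a_i'$ has links to all exits of stage $i$.
4. An exit has a link to $a_{i+1}$. It also has a link to $v_d$, which is closed unless the exit is good.

A *crossing* of the barrier begins at time 0 or upon entry from the ring, and ends when the traveler leaves the barrier. It is *quick* if it takes fewer than $w_0$ slots.

The idea is as follows. To reach the destination one must try about $\theta^2$ exits. A traveler who knows a good gate in every stage tries an exit every four slots. About $K$ of his gates fail in every θ slots, and each failure sends him through the barrier. He can afford this if a crossing costs a small fraction of $\theta/K$. If a crossing costs order θ, his gates decay as fast as he finds them. He then knows only a constant number of gates on average, and tries only a constant number of exits in θ slots.

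Accordingly, we make two definitions.

- The barrier is *fast* if there is a rule for crossing it, using no closed links, with the following property. Whatever policy is followed in the ring, the time spent in the barrier during the first $\theta^2$ slots is at most $A\theta/(100K)+Z$, where $A$ is the number of crossings begun and $EZ\le\theta^2/10$. The rule may use all earlier measurements in the barrier.
- The barrier is *slow for a policy* if, under that policy, the probability that a quick crossing begins before time $\theta^3$ is at most $1/4$.

**Lemma 3:** If the barrier is fast, then $D^*\le160\,\theta^2$.

*Proof:* For $\theta^2$ slots, cross the barrier by the given rule and use the pointer rule in each bank of gates. After a miss at a gate, go to $v_s$. After a good gate, visit a new exit and proceed to the next stage.

Ignore for the moment the states of the exits. By Lemma 2, the expected number of misses at gates is at most $4K\theta$. Each one wastes three slots and causes one crossing. The expected time not spent on passing stages is thus at most

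$$(1+4K\theta)\left(\frac{\theta}{100K}+3\right)+\frac{\theta^2}{10}\le\frac{\theta^2}{4}.$$

With probability at least $1/2$, therefore, at least $\theta^2/2$ slots are spent on passing stages, and at least $\theta^2/9$ distinct exits are visited. The route is independent of the chains of the exits. A good exit is thus found with probability at least $\frac12(1-e^{-1/9})>1/20$, and the traveler then goes to $v_d$.

If none is found, he completes his current link, goes directly to $v_s$, waits there for $\theta^2$ slots, and starts anew. A round takes at most $4\theta^2$ slots. With probability at least $1-ne^{-\theta}\ge1/2$, every node is redrawn during the wait, which restores the initial conditions. Each round therefore succeeds with conditional probability at least $1/40$. □

**Lemma 4:** Let $c_0=10^{-8}$. If the barrier is slow for $tp$, then $tp$ reaches $v_d$ by time $c_0\theta^3$ with probability at most $1/2$. In particular, $D(tp)\ge c_0\theta^3/2$.

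*Proof:* See the Appendix. □

## V. POLICIES WITH SHORT HEADERS

We need a barrier that is fast, and yet is slow for every policy with a short header. Put

$$L=\lfloor\theta/(200K)\rfloor,\qquad s=5K .$$

Then $sL\le\theta/40$ and, for large θ, $sL/8\ge w_0$.

The barrier has junctions $v_s=y_0,y_1,\dots,y_L=\omega$ and $L$ fair banks. Junction $y_{i-1}$ has links to all nodes of bank $i$. Each of these nodes has a link to $y_i$, whose delay is 1 in the good state and $s$ in the bad state.

*Proof of Theorem 2:* Let $\theta=\lfloor\tau/2\rfloor$ and attach this barrier to the ring. The resulting network has the stated size and form.

The barrier is fast. Use the pointer rule in each bank, and always proceed at once to the next junction. A crossing takes $2L\le\theta/(100K)$ slots, plus at most $s$ slots per miss. By Lemma 2, the expected total cost of the misses is at most $sL\cdot4\theta\le\theta^2/10$.

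Now consider a $b$-bit policy with $b\le L/32$. For a fixed time $t<\theta^3$ and a fixed header value σ, let the *trial* $(t,\sigma)$ be the run of this policy started at $v_s$ at time $t$ with header σ. All trials use the actual chains and the actual random string. A trial is stopped when it leaves the barrier or takes a restart link. Since $t$ and σ are fixed, each trial by itself is a journey in a network in steady state.

Say that a trial is *delayed at bank $i$* unless it reaches $y_i$ fewer than $s$ slots after entering that bank. The node at which it enters has not been measured earlier in the trial. Given the trial so far, this node is bad and is not redrawn in the next $s$ slots with probability at least $\frac12(1-s/\theta)\ge1/4$. In that event the trial is delayed, whether it waits or departs. A trial that never enters the bank is delayed by definition. Hence the number of delays dominates a binomial variable with parameters $L$ and $1/4$.

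A quick crossing has fewer than $w_0/s\le L/8$ delays. By (2), a given trial is a quick crossing with probability at most $e^{-L/32}$.

Every quick crossing of the actual traveler that begins before time $\theta^3$ coincides with one of the trials, however his header was computed. (Such a union bound over memory contents is familiar from time-space lower bounds [12].) The probability that there is such a crossing is therefore at most

$$\theta^3\,2^b e^{-L/32}\le\theta^3(2/e)^{L/32}<1/4 .$$

Thus the barrier is slow for the policy. Lemmas 3 and 4 give $D(tp)/D^*\ge c_0\theta/320$. Since $L$ is of order $\tau/\log\tau$, the theorem follows. □

In this network the policy of Lemma 3 needs only $L+2K$ pointers, or $O(\tau)$ bits. The best attainable delay thus falls by a factor of order at least τ while the header grows by a single logarithmic factor.

## VI. TRACTABILITY ANALYSIS

To prove Theorem 3 we build, from a Boolean formula, a barrier that is fast if the formula is satisfiable and is slow for every policy otherwise. The starting point is a gap version of Set Cover. It follows from the quasi-linear PCP theorem of [13] by a reduction in the manner of Lund and Yannakakis [14].

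**Lemma 5:** For every positive integer $g$ there are constants $\delta,C'>0$ and a polynomial-time reduction with the following property. It maps a 3-SAT formula with $N$ clauses to a finite set Ω, a positive rational probability distribution ν on Ω, a family of subsets of Ω, and an integer $k$ with $N\le k\le N(\log N)^{C'}$, such that:

1. If the formula is satisfiable, some $k$ sets cover Ω.
2. Otherwise, any collection of at most $gk$ sets leaves uncovered a part of Ω of probability at least δ.

*Proof:* See the Appendix. □

Apply the lemma with $g=50000$, and put

$$h=\lceil\ln k\rceil,\qquad M=h^5,\qquad\theta=80kh^6,\qquad p=120M/\theta .$$

The barrier has junctions $v_s=y_0,\dots,y_M=\omega$ and $M$ sections. Section $i$ contains one bank of *switches* and, for every set $S$ of the family, a fair bank of *$S$-relays*. A switch is good with probability $p$, and is in state $x\in\Omega$ with probability $(1-p)\nu(x)$. The links of section $i$ are as follows.

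1. Junction $y_{i-1}$ has links to all switches.
2. A switch has a link to $y_i$, which is closed unless the switch is good.
3. A switch has a link to every $S$-relay, which is closed unless the state of the switch is an element of $S$.
4. A relay has a link back to $y_{i-1}$, whose delay is 1 in the good state and $h$ in the bad state.

The traveler must find a good switch in each section. After an unsuccessful try he returns through a relay whose set contains the element that he saw. If there is a small cover, a few good relays make all returns cheap. If there is none, a constant fraction of the returns are expensive, and good switches decay faster than he can find them.

**Lemma 6:** If the formula is unsatisfiable and $k$ is sufficiently large, the barrier is slow for every policy.

*Proof:* See the Appendix. □

*Proof of Theorem 3:* Suppose that the formula is satisfiable, and fix a cover by $k$ sets. In each section use the pointer rule for the switches and for the $k$ relay banks of the cover. After a miss at a switch in state $x$, return through the bank of a cover set that contains $x$.

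A crossing takes $2M\le\theta/(100K)$ slots, plus three slots per miss at a switch and at most $h$ further slots per miss at a relay. By Lemma 2, the expected total of these additions in $\theta^2$ slots is at most

$$3M\cdot\frac{2\theta}{p}+hMk\cdot4\theta=\frac{\theta^2}{20}+\frac{\theta^2}{20}.$$

The barrier is thus fast, and $D^*\le160\theta^2$ by Lemma 3.

If the formula is unsatisfiable, Lemmas 6 and 4 give $D^*\ge c_0\theta^3/2$. Since $\tau\le2\theta$, an approximation within $c\tau$ decides satisfiability whenever $c<c_0/640$. The network has size $\theta^{O(1)}$ and is built in polynomial time, which proves NP-Hardness.

Moreover, $N\le\tau\le N(\log N)^{O(1)}$. For large enough $C$, the running time in the theorem is therefore $2^{o(N)}$. By the sparsification lemma [15], ETH excludes deciding formulas with $N$ clauses in that time. □

Theorem 3 also holds for the finite-horizon Problem *QDM* of [1], in which the destination must be reached within $q$ link traversals. Take $q=\theta^3+n$. The lower bound in the unsatisfiable case applies to all policies. In the satisfiable case, follow the policy of Lemma 3 for $\theta^3$ slots and then take any simple path to $v_d$. The path is needed with probability $e^{-\Omega(\theta)}$, so it adds $o(1)$ to the expected delay.

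## VII. CONCLUSION

For networks of size and delays polynomial in the mixing time, the plain record of recent measurements proposed in [1] is, in the worst case, a nearly optimal use of the header. No encoding can save more than a polylogarithmic factor without risking a loss of order τ in delay. Under ETH the same is true of the exponent in the running time.

These are asymptotic, worst-case statements, and we have not optimized the constants. A factor of order $\log^3\tau$ separates the two general bounds on the header. Our constructions use large degrees and links that cannot be traversed backwards, and Theorem 2 assumes that nodes keep no record of the message. It remains to be seen whether a gradual trade-off appears when links are symmetric or when nodes may store such records.

## APPENDIX

### Proof of Theorem 1

A *record* $z$ consists of the current node-state pair and the $l$ preceding ones (fewer at the start). It determines the times elapsed between its entries. Write $d(z,u)$ for the current delay of the link to $u$, and $z\circ(u,x)$ for the record after state $x$ is measured at $u$.

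Define a distribution $\hat p(\cdot\,|z,u)$ as follows. If $u$ appears in $z$, most recently with state $j$, and the time $a$ from that measurement to the coming arrival is less than $l$, it is $P_u^a(j,\cdot)$. Otherwise it is $\pi_u$.

Since the chains are independent, the true distribution given the entire history is $P_u^a(j,\cdot)$, with $j$ and $a$ referring to the last measurement of $u$, or $\pi_u$ if there was none. Every link takes at least one slot, so the two distributions can differ only if $a\ge l$. By (1), their distance is at most $\varepsilon/(3nd)$.

Consider the finite stochastic shortest path problem on records, with costs $d(z,u)\ge1$ and transitions $\hat p$. Following a simple path costs at most $nd$, so its optimal cost satisfies $0\le W\le nd$. It vanishes at the destination, and elsewhere

$$W(z)=\min_u\Big[d(z,u)+\sum_x\hat p(x|z,u)\,W(z\circ(u,x))\Big]. \tag{3}$$

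It can be computed by linear programming (see [16]). There are $n(m\Delta)^{O(l)}$ records, which gives the stated header length and running time.

Replacing $\hat p$ by the true distribution changes the sum in (3) by at most $\varepsilon/3\le(\varepsilon/3)d(z,u)$. Let $z_0,z_1,\dots$ be the records along a journey in the real network, with the sequence held constant after arrival. Conditionally on the history and on the chosen link $u$, every policy satisfies

$$W(z_i)-E\,W(z_{i+1})\le(1+\varepsilon/3)\,d(z_i,u).$$

Take expectations and sum over $i$. If the policy has finite delay, then $E\,W(z_i)\to0$. Hence $E\,W(z_0)\le(1+\varepsilon/3)D^*$.

The policy $tp$ that chooses a minimizer in (3) satisfies

$$W(z_i)-E\,W(z_{i+1})\ge(1-\varepsilon/3)\,d(z_i,u),$$

so that $(1-\varepsilon/3)D(tp)\le E\,W(z_0)$. Consequently

$$D^*\le D(tp)\le\frac{E\,W(z_0)}{1-\varepsilon/3}\le\frac{3+\varepsilon}{3-\varepsilon}\,D^*\le(1+\varepsilon)D^* .$$

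□

### Proof of Lemma 4

Let $H=c_0\theta^3$. Modify $tp$ so that it stays at ω forever rather than complete a quick crossing. Up to time $H$, the two policies differ with probability at most $1/4$. It suffices to show that the modified policy arrives by time $H$ with probability at most $1/4$. Note that a traveler who takes a closed link makes no further measurement before time $H$.

Consider a fresh measurement of a gate. With probability at least $\frac12(1-w_0/\theta)\ge1/4$, the gate is bad and is not redrawn in the next $w_0$ slots. During those slots the traveler can only wait, take the closed link, or enter the barrier, so he makes no fresh measurement of any gate. Thus Lemma 1 applies to fresh gate measurements, with $w=w_0$ and $\rho=1/4$.

Divide the time up to $H$ into *windows* of $w_0$ slots. Let $Y_i$ be the number of gates that are live at some time in window $i$. Such a gate was either freshly measured in window $i$, or freshly measured in a window $i-1-j$, with $j\ge0$, and not redrawn in the $j$ intervening windows. By Lemma 1, a window contains at most 4 fresh gate measurements in expectation. Hence, for large θ,

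$$EY_i\le4+4\sum_{j\ge0}e^{-jw_0/\theta}\le2000. \tag{4}$$

Next let $J=\lceil5000\ln\theta\rceil$. A given gate escapes redrawing in $J-1$ consecutive windows with probability at most $\theta^{-12}$. By Lemma 1, $J$ consecutive windows contain more than $8J$ fresh gate measurements with probability at most $e^{-J/4}\le\theta^{-12}$. There are $K\theta^2$ gates and fewer than $\theta^3$ windows. With probability $1-o(1)$, neither event occurs anywhere. Every gate counted by $Y_i$ was then freshly measured in windows $i-J+1,\dots,i$, and so

$$Y_i\le8J<K\quad\text{for all } i. \tag{5}$$

A *pass* is a departure from a good gate to the junction $a'$ of its stage. Two passes in the same window cannot be separated by a crossing. The passes in a window therefore occur in cyclically consecutive stages, each through a live gate. Under (5) there cannot be $K$ of them, so they use distinct gates, and window $i$ contains at most $Y_i$ passes.

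Every fresh measurement of an exit is of one of two kinds. It may be made on arrival at the exit, which happens at most once per pass. Otherwise it follows a redraw of the exit at which the traveler is waiting. Let $F$ be the number of measurements of the second kind, so that $EF\le H/\theta$. Under (5), there are at most $F+\sum_iY_i$ fresh exit measurements. By (4),

$$E\Big[F+\sum_iY_i\Big]\le\frac H\theta+2000\Big(\frac H{w_0}+1\Big)\le10^6\,\frac H\theta=\frac{\theta^2}{100}.$$

The probability of more than $\theta^2/10$ fresh exit measurements is thus at most $1/10+o(1)$. The probability that one of the first $\theta^2/10$ is good is at most $1/10$. Arrival by time $H$ requires a good fresh measurement of an exit, so it has probability at most $1/5+o(1)\le1/4$. □

### Proof of Lemma 5

A Label Cover instance consists of a bipartite graph with edge set $E$, alphabets $\Sigma$ and $\Sigma'$ for its left and right sides, and a map $\phi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(u,v)$ if $\phi_e$ maps the label of $u$ to the label of $v$. We use the following result.

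*[13, Theorem 1.2]:* For every $\eta>0$ there is a polynomial-time reduction from 3-SAT instances of size $N$ to Label Cover instances of size $N(\log N)^{O_\eta(1)}$, with alphabets of size $O_\eta(1)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than an η fraction of them.

Take $\eta=1/(1024g^2)$. By taking disjoint copies of the instance we may assume $|E|\ge N$. Give each vertex as many *clones* as its degree, and let $k=2|E|$ be the number of clones.

An element of Ω is a tuple $(e,u',v',T)$. Under ν, the edge $e=(u,v)$ is uniform, $u'$ and $v'$ are independent uniform clones of its endpoints, and $T$ is a uniform subset of $\Sigma'$. The family contains two kinds of sets:

- for each left clone $u'$ and each $a\in\Sigma$, the set of elements that involve $u'$ and have $\phi_e(a)\in T$;
- for each right clone $v'$ and each $a'\in\Sigma'$, the set of elements that involve $v'$ and have $a'\notin T$.

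Given a labeling that satisfies all edges, choose for each clone the set of its vertex's label. These $k$ sets cover Ω.

Now let the formula be unsatisfiable. A collection of at most $gk$ sets assigns a list of labels to each clone. Under ν, each of $u'$ and $v'$ is uniform over $|E|$ clones, so its list has expected size at most $2g$. The probability that either list is longer than $16g$ is at most $1/4$.

Call the two lists *consistent* if $\phi_e$ maps a label of the first into the second. Label every vertex by choosing a random clone and a random label from its list (an arbitrary label if the list is empty). This satisfies at most an η fraction of the edges. Hence the lists are consistent and both of size at most $16g$ with probability at most $(16g)^2\eta=1/4$.

The lists are therefore inconsistent with probability at least $1/2$. If they are, and $T$ equals the list of $v'$, the element is uncovered. The uncovered probability is thus at least $2^{-|\Sigma'|-1}$, which is bounded below by a constant δ. □

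### Proof of Lemma 6

Fix any policy, and divide the first $\theta^3+\theta$ slots into *epochs* of θ slots. Put $R=8\theta/h=640Mk$. We establish five properties. For each choice of the node and epochs involved, each property fails with probability $e^{-\Omega(h^2)}$. There are only $e^{O(h)}$ choices, so all the properties hold together with probability $1-o(1)$.

**(a)** *Every relay and switch is redrawn in any $h^2$ consecutive epochs.*

The failure probability for one node and one interval is at most $e^{-h^2}$.

**(b)** *An epoch contains at most $R$ fresh relay measurements.*

With probability at least $1/4$, a freshly measured relay is bad and is not redrawn in the next $h$ slots. No fresh measurement then occurs in those slots. Apply Lemma 1 with $w=h$ and $J=\theta/h$.

**(c)** *An epoch contains at most $240M$ good fresh switch measurements.*

Their number is dominated by a binomial variable of mean $p\theta=120M$. Apply (2).

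**(d)** *Let $1\le j\le h^2$. Among the relays found good by a fresh measurement in a given epoch, at most $6Re^{-j}+h^2$ escape redrawing in the next $j$ epochs. The same holds for switches, with $240M$ in place of $R$.*

Given the past at the end of the epoch, these nodes escape independently, each with probability at most $e^{-j}$. Apply (b), (c) and the last bound in (2).

Call a fresh switch measurement *poor* if at most $gk$ relays of its section are live at that time. This is determined by the past.

**(e)** *Any twelve or fewer consecutive epochs contain at most $M/4$ poor measurements whose result is good.*

At a poor measurement, at most $gk$ sets have a live relay in the section. With probability at least $(1-p)\delta\ge\delta/2$, the result is an element that lies in none of them. In that case, another fresh switch measurement can occur within $h$ slots only in one of three ways.

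1. The switch is redrawn within $h$ slots. This has probability at most $h/\theta$.
2. Before such a redraw, the traveler moves to a relay and finds it good. That relay was not live, so its measurement is either fresh or repeats a bad result. This has probability at most $1/2$.
3. That relay is redrawn within $h$ slots of his arrival. This has probability at most $h/\theta$.

These probabilities sum to at most $3/4$. Hence Lemma 1 applies to poor measurements, with $w=h$ and $\rho=\delta/8$. Taking $J=12\theta/h$ shows that the twelve epochs contain at most $200\theta/(\delta h)$ of them, except with probability $e^{-3\theta/h}$. Among the first $200\theta/(\delta h)$ of them, the number of good results is dominated by a binomial variable of mean at most $24000M/(\delta h)$. For large $k$ this is at most $M/24$, and (e) follows from (2).

Assume now that (a)–(e) hold. By (a), (b) and (d), the number of live relays at the start of any epoch is at most

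$$R+\sum_{j=1}^{h^2}\big(6Re^{-j}+h^2\big)\le5R. \tag{6}$$

Likewise, at the start of any epoch, the number of live switches whose last fresh measurement was made before the ten preceding epochs is at most

$$\sum_{j=10}^{h^2}\big(1440Me^{-j}+h^2\big)\le0.11M+h^4\le M/4. \tag{7}$$

Suppose that a quick crossing begins before time $\theta^3$. It lies within two consecutive epochs. Let $I$ consist of these two and the ten preceding epochs, or as many of them as exist.

By (6) and (b), at most $17R=10880Mk$ relays are live at some time in $I$. Call a section *rich* if it contains more than $gk$ of them. Since $g=50000$, there are at most $M/4$ rich sections. In every other section, all fresh switch measurements during $I$ are poor.

The crossing leaves each of the $M$ sections through a live switch. Consider the fresh measurement that made this switch live. There are three cases.

- It precedes $I$. By (7), this accounts for at most $M/4$ sections.
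- It lies in $I$ and the section is rich. This accounts for at most $M/4$ sections.
- It is a poor measurement in $I$ with a good result. By (e), this accounts for at most $M/4$ sections.

Together these cover at most $3M/4$ sections, a contradiction. A quick crossing therefore begins before time $\theta^3$ only with probability $o(1)$. □
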